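# Iterative Regularization Versus Variational Denoising: Error Comparisons for Every Convex Regularizer

Claude

*Autonomous unpublished manuscript*

***Abstract*— Bregman iteration turns soft wavelet shrinkage into firm shrinkage, which raises the SNR on some images and lowers it on others. We determine, up to absolute constants, how much the iteration can lose in the worst case over closed convex regularizers. The iteration and the variational model are both tuned by the discrepancy principle, with the last Bregman step interpolated. Our main result is a deterministic inequality that needs no source condition. Suppose that the steps double, the noise has a symmetric law and a known norm, and the regularizer is densely defined with an affine set of minimizers, as total variation is. Then on every image the mean squared error of the iteration is at most a constant times the sum of the variational mean squared error and the largest directional variance of the noise. It can be smaller by a factor of the order of the number of pixels. With $k$ equal steps the inequality acquires a factor $\log k$, and a norm with Gaussian white noise shows that this factor is necessary. For symmetric noise and regularizers bounded below, the inverse scale space flow at a suitable time also matches the optimally tuned variational model, up to a constant factor and a covariance term that cannot be dropped.**

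***Index Terms*— Image restoration, Bregman iteration, inverse scale space, discrepancy principle, firm shrinkage, total variation, oracle inequality.**

## I. Introduction

BREGMAN iteration [1] and its continuous limit, the inverse scale space (ISS) flow [2], were designed to repair the loss of contrast in variational models such as total variation (TV) denoising [3] and soft wavelet shrinkage [4]. Xu and Osher [5] solved the wavelet case explicitly: the iterates are firm shrinkage and the flow is hard shrinkage. In their experiments, with all residuals matched to the noise level, the iteration gained 1.5 dB over soft shrinkage on one image and lost 0.7 dB on the other. Their convergence theory concerns the Bregman distance, which does not control the SNR. This leaves open how large the loss can be, particularly for TV and redundant frames, where no formula for the iterates is available.

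Earlier error estimates are of three kinds. For general regularizers there are Bregman distance bounds in terms of the noise norm, under source conditions (cf., e.g., [6], [7]). Finer results use special structure, such as nonlinear eigenvectors [8], [9] or an irrepresentable condition for the $l^1$-norm [10]. Finally, early stopped mirror descent has risk bounds in terms of the complexity of a set containing its path [11], [12]. Comparisons with the actual error of the variational model, signal by signal, are known for quadratic regularizers [13], [14], where the discrepancy principle is also well understood [15]. We know of no such comparison for general convex regularizers.

In this paper we prove one. After reviewing the methods, we show that the orthogonality behind wavelet shrinkage survives for every convex regularizer, up to the logarithm of the slope of the corresponding firm shrinkage. We then bound the error of the stopped iteration at noise $z$ in terms of the variational solutions at $z$ and $-z$. This gives mean square comparisons and an oracle inequality for symmetric noise. Next we treat optimally chosen parameters and the ISS flow. Finally we give examples showing that the logarithm in the main theorem and the covariance term for the flow are both necessary.

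## II. Variational Denoising, Iterative Regularization and Inverse Scale Space

Let $J$ be a proper, closed, convex functional on a real Hilbert space, and let $\Phi=J^*$ be its conjugate. The data are $f=g+z$, with clean image $g$ and noise $z$. The letter $C$ denotes absolute constants, which may change from line to line. We use standard facts about subdifferentials and their flows from [16].

The variational model with parameter $T>0$ is

$$v_T(f)=\operatorname*{argmin}_u\Big\{J(u)+\frac T2\|f-u\|^2\Big\},\qquad T(f-v_T)\in\partial J(v_T).\tag{1}$$

Bregman iteration starts from $p_0=0$ and computes

$$\begin{aligned}u_k&=\operatorname*{argmin}_u\Big\{J(u)-\langle p_{k-1},u\rangle+\frac{\lambda_k}2\|f-u\|^2\Big\},\\ p_k&=p_{k-1}+\lambda_kr_k\in\partial J(u_k),\qquad r_k=f-u_k.\end{aligned}\tag{2}$$

We put $t_0=0$ and $t_k=\lambda_1+\dots+\lambda_k$, and always assume

$$0<\lambda_k\le\lambda_{k+1}\le2\lambda_k,\tag{3}$$

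so that $t_{k+1}\le3t_k$ for $k\ge1$. Equal steps are the choice of [1], [5]. The case $\lambda_{k+1}=2\lambda_k$ will be called *doubling*. Geometric steps are classical in iterated Tikhonov regularization [17]. Since $u_k\in\partial\Phi(p_k)$,

$$\Phi(p_k)-\Phi(p_{k-1})\le\lambda_k\langle u_k,r_k\rangle,\qquad k\ge2.\tag{4}$$

If $J$ is bounded below and equal steps tend to zero, the dual iterates converge to the unique solution of the ISS flow

$$\frac{dp}{dt}=f-u,\qquad u\in\partial\Phi(p),\qquad p(0)=0.\tag{5}$$

We define $u(t)$ for every $t>0$ through the right derivative of $p$.

### A. The discrepancy principle

Fix $\delta>\operatorname{dist}(f,\operatorname{dom}J)$, an estimate of $\|z\|$. The discrepancy principle [18] asks for a residual of norm $\delta$.

For $S<T$, monotonicity of $\partial J$ gives

$$(T-S)\langle f-v_T,v_T-v_S\rangle\ge S\|v_T-v_S\|^2.$$

Thus $v_T$ is continuous in $T$, and

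$$\|v_T-v_S\|^2\le\|f-v_S\|^2-\|f-v_T\|^2.\tag{6}$$

The residual norm tends to $\operatorname{dist}(f,\operatorname{dom}J)$ as $T\to\infty$. If it equals $\delta$ for some $T$, we set $\hat v=v_T$, which is well defined by (6). Otherwise all residual norms are below $\delta$, and we call the data *degenerate*. In that case $\hat v=\lim_{T\to0}v_T$ exists by (6), and by (1) it is the minimizer of $J$ nearest to $f$. In both cases,

$$\|\hat v-v_T\|^2\le\big|\delta^2-\|f-v_T\|^2\big|\qquad\text{for all }T>0.\tag{7}$$

For the iteration, let $\bar k$ be the first index with $\|r_{\bar k}\|\le\delta$. It is finite by the argument of [1]. Indeed, take $y\in\operatorname{dom}J$ with $\|f-y\|<\delta$. By (4), the nonnegative quantity $J(y)+\Phi(p_k)-\langle p_k,y\rangle$ decreases by at least $\frac{\lambda_k}2(\|r_k\|^2-\|f-y\|^2)$ at step $k\geq2$.

If $\bar k\ge2$, the output $\hat u$ is the point of the segment $[u_{\bar k-1},u_{\bar k}]$ with $\|f-\hat u\|=\delta$. (It is unique by (8) below.) If $\bar k=1$, we shorten the first step and set $\hat u=\hat v$.

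**Remark.** *In [5] the output is an iterate whose residual is approximately at the noise level. We interpolate because a single step can change the residual by an arbitrarily large amount.*

## III. Firm Shrinkage and the Relation with Orthogonality

Let $J$ first be the $l^1$-norm in an orthonormal basis. The computation of [5] extends to unequal steps: each coefficient of $p_k$ is that of $t_kf$, clipped to $[-1,1]$. Hence $u_k$ is firm shrinkage with thresholds $1/t_k$ and $1/t_{k-1}$. Between the thresholds its slope is

$$L_k=t_k/\lambda_k.$$

Slope one is soft shrinkage and infinite slope is hard shrinkage. Equal steps give $L_k=k$, while doubling steps give $L_k<2$.

For general $J$, the same number measures how far the iterates can be from satisfying the Pythagorean inequality (6).

**Lemma 1.** *For $1\le j<m$,*

$$\sum_{i=j+1}^m\lambda_i\langle u_i-u_j,r_i\rangle\ge0.\tag{8}$$

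*The norms $\|r_k\|$ are nonincreasing, and*

$$\|u_m-u_j\|^2\le16\lceil\log_2L_m\rceil\big(\|r_j\|^2-\|r_m\|^2\big).\tag{9}$$

*Proof.* Sum (4) and use $\Phi(p_m)-\Phi(p_j)\ge\langle u_j,p_m-p_j\rangle$ to obtain (8). We have

$$2\langle u_i-u_j,r_i\rangle=\|r_j\|^2-\|r_i\|^2-\|u_i-u_j\|^2,$$

so the case $m=j+1$ gives monotonicity of the residual norms.

Put $U(t)=u_i$ and $\psi(t)=\|r_i\|^2$ on $(t_{i-1},t_i]$. For $0<s<t$,

$$\int_s^t\|U(\tau)-U(s)\|^2d\tau\le\int_s^t(\psi(s)-\psi(\tau))\,d\tau\le(t-s)(\psi(s)-\psi(t)).$$

The first inequality is (8) when $t$ is a node, and both of its sides are affine in $t$ between nodes.

Let $s_l=t_m-2^{-l}(t_m-t_j)$. Compare both $U(s_l)$ and $U(s_{l+1})$ with $U(\tau)$, and average over $\tau\in(s_{l+1},s_{l+2})$. This interval has one third of the length of $(s_l,s_{l+2})$, so

$$\|U(s_l)-U(s_{l+1})\|^2\le8\big(\psi(s_l)-\psi(s_{l+2})\big).$$

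For $N=\lceil\log_2L_m\rceil$ we have $U(s_N)=u_m$. Summing over $0\le l<N$ and applying the Cauchy–Schwarz inequality proves (9). ∎

Averages over final segments are used in a similar spirit for the last iterate of stochastic gradient descent in [19].

**Remark.** *Suppose that $J$ is a sum of convex functions of the coefficients in an orthonormal basis, as are both wavelet regularizers of [5]. Applied to one coefficient with $m=j+1$, (8) shows that its residual moves toward zero without changing sign. Then (9) holds with constant one, and the factor $1+\log L$ in Theorem 1 can be deleted.*

## IV. The Error of the Stopped Iteration

We measure the performance of the variational model at the noise $z$ by

$$Q(z)=\inf_{T>0}\max\Big\{\|v_T(g+z)-g\|^2,\ \big|\langle z,v_T(g+z)-g\rangle\big|\Big\},$$

and the inaccuracy of the noise estimate by $\Delta=|\delta^2-\|z\|^2|$.

Up to constants and $\Delta$, the quantity $Q(z)$ is the squared error of $\hat v$. Indeed, (7) gives $\|\hat v-g\|^2\le C(Q(z)+\Delta)$. For nondegenerate data, the identity $2\langle z,\hat v-g\rangle=\|\hat v-g\|^2+\|z\|^2-\delta^2$ gives the converse

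$$Q(z)\le\|\hat v-g\|^2+\Delta.\tag{10}$$

**Theorem 1.** *Let $J$ be proper, closed and convex, let the steps satisfy (3), and let $\delta>\operatorname{dist}(g+z,\operatorname{dom}J)$. Put $L=L_{\bar k-1}$, with $L=1$ if $\bar k=1$. Then*

$$\|\hat u-g\|^2\le C(1+\log L)\big(Q(z)+Q(-z)+\Delta\big).\tag{11}$$

*In particular, if $\delta=\|z\|$ and the variational discrepancy equation is solvable for both data $g\pm z$, then*

$$\|\hat u(g+z)-g\|^2\le C(1+\log L)\sum_\pm\|\hat v(g\pm z)-g\|^2.$$

The reflected noise cannot be omitted. If $g$ happens to be a soft shrinkage of $f$, then $Q(z)=0$, although firm shrinkage of $f$ generally differs from $g$.

The main step is the following estimate. The two variational solutions supply two subgradients, and the dual iterates are forced to follow the segment joining them.

**Lemma 2.** *Let $S,T,\rho>0$, $b_+=v_T(g+z)-g$ and $b_-=v_S(g-z)-g$. Suppose that $\|b_\pm\|\le\rho$ and $\langle z,b_+-b_-\rangle\le2\rho^2$. If $t_k\le T/2$, then*

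$$\langle z,u_k-g-b_+\rangle\le14\rho\,(\|u_k-g\|+\rho).\tag{12}$$

*If $T/6\le t_k\le T/2$, then also*

$$\|r_k\|^2\le\|z\|^2-2\langle z,b_-\rangle+C\rho^2,\qquad\|u_k-g\|\le C\rho.\tag{13}$$

Lemma 2 and Theorem 1 are proved in the appendix.

### A. Random noise

In the rest of this section the steps double and $\operatorname{dom}J$ is dense. We assume that $z$ and $-z$ have the same law, that $\mathbb E\|z\|^2<\infty$, and that $\mathbb E\langle z,e\rangle^2\le\sigma^2$ for all unit vectors $e$. The pixels need not be independent or Gaussian. The level $\delta>0$ is either deterministic or equal to $\|z\|$, in which case $\Delta=0$.

**Corollary 1.** *If, in addition, the minimizers of $J$ form an affine subspace, then for every $g$,*

$$\mathbb E\|\hat u-g\|^2\le C\big(\mathbb E\|\hat v-g\|^2+\sigma^2+\mathbb E\Delta\big).$$

*Proof.* We have $L<2$ and $\mathbb EQ(-z)=\mathbb EQ(z)$. For nondegenerate data use (10). For degenerate data, $\hat v-g=\Pi z+h$, where $\Pi$ projects orthogonally onto the direction space of the minimizers and $h$ is a fixed vector orthogonal to that space. If $e$ is a unit vector with $h=\|h\|e$, then

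$$|\langle z,\hat v-g\rangle|\le\|\Pi z\|^2+\|h\|^2+\langle z,e\rangle^2.$$

Letting $T\to0$ gives $Q(z)\le\|\hat v-g\|^2+\langle z,e\rangle^2$. Now take expectations in (11). ∎

This covers TV on bounded Lipschitz domains and every seminorm on a pixel grid, including $l^1$-norms of translation invariant wavelet coefficients.

### B. An oracle inequality

For $y\in\operatorname{dom}J$ let

$$W(z,y)=\sup\Big\{\langle z,u-y\rangle-\tfrac18\|u-y\|^2:\ J(u)\le J(y)\Big\}.$$

The supremum is over the exact sublevel set, with no enlargement, so it reflects the sparsity or other structure of $y$.

**Corollary 2.** *Under the assumptions at the start of Section IV-A, for every $g$,*

$$\mathbb E\|\hat u-g\|^2\le C\inf_{y\in\operatorname{dom}J}\Big\{\|g-y\|^2+\mathbb EW(z,y)+\sigma^2+\mathbb E\Delta\Big\}.$$

*Proof.* Put $d=\|g-y\|$ and $\eta=|\langle z,g-y\rangle|$. Since $\mathbb E\eta\le\sigma d$, it suffices to prove $Q(z)\le4(W+d^2+\eta)$. We may assume $z\ne0$, because $Q(0)=0$. Take $\hat v$ at the level $\|z\|$ and put $b=\hat v-g$. Then $\|b\|^2\le2\langle z,b\rangle$ and $Q(z)\le2\langle z,b\rangle$.

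If $J(\hat v)\le J(y)$, the claim follows from

$$\langle z,b\rangle\le W+\tfrac14\|b\|^2+\tfrac14d^2+\eta\le W+\tfrac12\langle z,b\rangle+\tfrac14d^2+\eta.$$

Otherwise the data are nondegenerate, and (1) gives $\langle f-\hat v,y-\hat v\rangle\le0$. Hence $\|\hat v-y\|^2\le\|f-y\|^2-\|z\|^2\le d^2+2\eta$, and $Q(z)\le\|b\|^2\le4d^2+4\eta$. ∎

**Remark.** *Every $q\in\mathbb R_+\partial J(y)$ satisfies $\langle q,u-y\rangle\le0$ on the sublevel set, so $W\le2\operatorname{dist}(z,\mathbb R_+\partial J(y))^2$. For Gaussian white noise this squared distance is the standard complexity in convex recovery and denoising [20], [21]. Its mean is $O(\sigma^2s\log(en/s))$ for the $l^1$-norm at an $s$-sparse vector of $\mathbb R^n$, and $O(\sigma^2r(n_1+n_2))$ for the nuclear norm at an $n_1\times n_2$ matrix of rank $r$.*

**Remark.** *If $J$ is a norm on $\mathbb R^M$ and $A$ is a surjective matrix, the images $Au_k$ of the Bregman iterates for the data term $\|f-Au\|^2$ are the iterates (2) for the norm $\min\{J(u):Au=\cdot\,\}$. Our results therefore bound prediction errors in linear inverse problems. For example, take the $l^1$-norm, unit columns, Gaussian white noise and $\delta=\|z\|$. Let the signal have support $I$ of size $s\geq1$, and assume only the compatibility condition $\kappa\|h_I\|_1\le\sqrt s\,\|Ah\|$ for $\|h_{I^c}\|_1\le\|h_I\|_1$. Then $W\le8s\|A^\top z\|_\infty^2/\kappa^2$ at the clean data, and the prediction risk is $O(\sigma^2(1+s\log(2M)/\kappa^2))$.*

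## V. Optimal Parameters and Inverse Scale Space

The discrepancy principle need not select the best variational parameter, so we now compare with an arbitrary fixed $T$. Let

$$R_T=\mathbb E\|v_T(g+z)-g\|^2,\qquad\Gamma_T=\mathbb E\langle z,v_T(g+z)-g\rangle.$$

For Gaussian white noise, the covariance $\Gamma_T$ is $\sigma^2$ times the number of degrees of freedom of $v_T$ (cf. [22]).

**Theorem 2.** *Let $J$ be proper, closed and convex, let $\mathbb E\|z\|^2<\infty$, and let $T/6\le t_k\le T/2$.*

(1) *If the noise law is symmetric, then for all steps satisfying (3),*

$$\mathbb E\|u_k-g\|^2\le C(R_T+\Gamma_T).$$

*If $J$ is bounded below, the same bound holds for the flow $u(t)$ at $t=T/3$.*

(2) *Let the steps double, and let $\bar R>0$ satisfy $\mathbb E\|v_T(g+sz)-g\|^2\le\bar R$ for all $s\in[0,1]$. Then, with no symmetry assumption,*

$$\mathbb E\|u_k-g\|^2\le C\bar R\log\big(2+\mathbb E\|z\|^2/\bar R\big).$$

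By (3), such an index $k$ exists whenever $\lambda_1\le T/2$.

*Proof.* (1) Apply Lemma 2 with $S=T$ and

$$\rho^2=\|b_+\|^2+\|b_-\|^2+\tfrac12\langle z,b_+-b_-\rangle,$$

passing to a limit if this number is zero. The last term is nonnegative because $v_T$ is a monotone map. By symmetry, $\mathbb E\rho^2=2R_T+\Gamma_T$.

For the flow, the mean of $u-g$ over any subinterval of $(T/6,T/2)$ is a limit of means of iterates, so its norm is at most $C\rho$. Taking the right derivative of $p$ gives the bound at $T/3$.

(2) Replacing $J$ by $J(g+\cdot)$, we may take $g=0$. Write $p_i=t_iz-w_i$, where $w_i=\sum_{l\le i}\lambda_lu_l$. Put $\rho^2=\bar R$, $\zeta^2=\mathbb E\|z\|^2$ and $\omega_i^2=\mathbb E\|w_i\|^2$.

For the early steps use $b=v_T(0)$ and $q=-Tb\in\partial J(b)$. Monotonicity gives $\|p_i-q\|\le\|p_{i-1}-q\|+\lambda_i\|z-b\|$, hence $\omega_i\le3T\rho+2t_i\zeta$ for $i\le k$. Let $j$ be the last index in $\{0,\dots,k-1\}$ with $t_j\zeta\le T\rho$. Then $\omega_j\le5T\rho$, and doubling implies $k-j\le1+\log_2(1+\zeta/\rho)$.

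For $j<i\le k$ use $b_i=v_T(t_iz/T)$, for which $t_iz-Tb_i\in\partial J(b_i)$. Monotonicity now reads

$$\langle w_i-a,w_i-a'\rangle\le0,\qquad a=w_{i-1}+\lambda_ib_i,\quad a'=Tb_i.$$

Thus $\|w_i\|\le\frac12\|a+a'\|+\frac12\|a-a'\|\le(\|a\|^2+\|a'\|^2)^{1/2}$, and

$$\omega_i^2\le(\omega_{i-1}+\lambda_i\rho)^2+T^2\rho^2.$$

By induction, $\omega_i\le5T\rho+t_i\rho+T\rho\sqrt{i-j}$. The result follows from $u_k=(w_k-w_{k-1})/\lambda_k$ and $\lambda_k\ge T/12$. ∎

## VI. Examples

In all three examples the noise is Gaussian and white, with $\sigma^2=1/n$ and $n\to\infty$. The variable $s$ is a block of $n$ coordinates, $|s|$ is its Euclidean norm, and $x$ is one further coordinate. The corresponding noise components satisfy $|z_s|\to1$ and $z_x\to0$ in probability. We take $\delta=\|z\|$, so the errors of $\hat u$ and $\hat v$ never exceed $2\|z\|$.

### A. The gain can be of order $n$

Let $J(s,x)=|s|+|x|$ and $g=(0,10)$, and use doubling steps with $\lambda_1=1/6$. Outside an event of exponentially small probability, $\frac12\le|z_s|\le\frac32$ and $|z_x|\le\frac18$. Then

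$$u_1=(0,f_x-6),\qquad u_2=(0,f_x),\qquad\hat u=(0,f_x-|z_x|).$$

Hence $\mathbb E\|\hat u-g\|^2=O(\sigma^2)$. On the same event, $v_T$ has an error of at least $\frac18$ in $x$ if $T\le4$, and at least $\frac14$ in $s$ if $T\ge4$. Its squared error is therefore at least $n\sigma^2/64$ for every $T$. So Corollary 1 has no converse.

### B. Equal steps can lose a logarithm

**Theorem 3.** *For every $k\ge4$ there are a finite dimensional space, a norm $J$, an image $g$ and a level $\sigma$ of Gaussian white noise with the following property. With unit steps and $\delta=\|z\|$, we have $\bar k=k$ with probability at least $0.9$, and*

$$\mathbb E\|\hat u-g\|^2\ge\frac{\lfloor\log_2k\rfloor}{200}\big(\mathbb E\|\hat v-g\|^2+\sigma^2\big).$$

*Proof.* We prescribe residuals that rotate while barely shortening, and then fit a regularizer to them. Fitting a convex function to prescribed subgradients is a standard device in worst-case analysis (cf. [23]).

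(i) *The residuals.* Identify $\mathbb R^2$ with $\mathbb C$. Let $N=\lfloor\log_2k\rfloor$ and $\kappa=1/(10N)$. For $0\le j\le N$, let $a_j$ have modulus $\varrho_j$ and argument $\theta_j$, where

$$\varrho_j^2=1+6\kappa^2\big(N-j-\tfrac12\big),\qquad\theta_j=\arccos(1/\varrho_0)+j\kappa.$$

Then $0.99\le\varrho_j^2\le1.03$, $0<\theta_j<0.3$ and $0<\operatorname{Re}a_j\le1$. Moreover,

$$|a_j-a_{j+d}|^2\le(\varrho_j-\varrho_{j+d})^2+\varrho_0^2\kappa^2d^2\le2\kappa^2d^2,$$

and therefore $\langle a_j-a_{j+d},a_{j+d}\rangle\ge\kappa^2(3d-d^2)$.

Form $r_1,\dots,r_k$ by listing $a_0$ exactly $k-2^N+1$ times, followed by $a_j$ exactly $2^{N-j}$ times for $j=1,\dots,N$. The series $\sum_{d\ge1}2^{-d}(3d-d^2)$ has sum zero, and its terms change sign only once, from positive to negative. All its initial portions are thus nonnegative, even if the last term is only partly included. Consequently,

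$$\sum_{l=i+1}^m\langle r_i-r_l,r_l\rangle\ge0\qquad(i<m).\tag{14}$$

(ii) *A convex function.* Put $e=(1,0)$, $u_i=e-r_i$, $p_i=\sum_{l\le i}r_l$ and $F_i=\sum_{l\le i}\langle u_l,r_l\rangle$. For all $1\le i,m\le k$,

$$F_m\ge F_i+\langle u_i,p_m-p_i\rangle.$$

For $m>i$ this is (14). For $m<i$ the difference of the two sides is $\sum_{l=m+1}^i\langle r_l-r_i,r_l\rangle$, which is nonnegative because $|r_l|\ge|r_i|$.

The first coordinates of $u_i$ and $p_i$ are nonnegative. Hence

$$F(s,x)=\max_i\big\{F_i+\langle u_i,(|s|,x)-p_i\rangle\big\}$$

is convex and $u_i\in\partial F(p_i)$. Equivalently, $p_i$ minimizes

$$F(p)+\tfrac12|p-p_{i-1}-e|^2.\tag{15}$$

(iii) *A norm.* Now allow $s\in\mathbb R^n$ in the formula for $F$, which remains convex. Fix $B>\max_{|p|\le2k}|F(p)|$, independently of $n$. The set

$$K=\big\{(p,\xi)\in\mathbb R^{n+1}\times\mathbb R:\ |p|\le2k,\ \ F(-p)-B\le n\xi\le B-F(p)\big\}$$

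is a symmetric convex body. Let $J$ be its support function, which is a norm, and let $g=(0,0,n)$.

The dual iterate $P_i$ is the projection of $P_{i-1}+g+z$ onto $K$. It therefore minimizes $\frac12|P-P_{i-1}-z|^2-n\xi$ over $P=(p,\xi)\in K$. By rotation invariance in $s$, we may assume that $z_s$ points along the first axis. All iterates then lie in a fixed three dimensional subspace, where $z\to(e,0)$ in probability.

On $K$ we have $|\xi|\le2B/n$, and for given $p$ the least value of $-n\xi$ is $F(p)-B$. If $P_{i-1}\to(p_{i-1},0)$, the $p$-component of $P_i$ thus minimizes (15) on $|p|\le2k$ up to an error $o(1)$. Since $|p_i|<2k$, strong convexity and induction give $P_i\to(p_i,0)$ in probability. The residuals converge to $(r_i,0)$.

(iv) *The errors.* Since $|a_{N-1}|>1>|a_N|$, the probability that $\bar k=k$ tends to one. Both $a_{N-1}$ and $a_N$ have imaginary part greater than $1/25$, so

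$$\liminf_{n\to\infty}\mathbb E\|\hat u-g\|^2\ge1/625.$$

On the other hand, $|e-a_0|^2=\varrho_0^2-1\le0.06/N$. The first iterate is $v_1$, so (7) gives $\|\hat v-g\|^2\le0.24/N+o(1)$ in probability. The bound $\|\hat v-g\|\le2\|z\|$ lets us pass to expectations. Since $\sigma^2\to0$, the theorem holds for large $n$. ∎

### C. The covariance term is necessary

**Theorem 4.** *For all large $n$ there is a proper, closed, convex $J$ on $\mathbb R^{n+1}$, bounded below, such that for $g=0$ and Gaussian white noise with $\sigma^2=1/n$,*

$$R_1\le17\sigma^2,\qquad\mathbb E\inf_{t>0}\|u(t)-g\|^2\ge\tfrac12\sqrt n\,\sigma^2.$$

*Proof.* Let $a=n^{-1/4}$ and $J=\Phi^*$, where $\Phi=\max(\phi_1,\phi_2,\phi_3)$ and

$$\phi_1=ax,\qquad\phi_2=a^2\big(4(|s|-1)+\tfrac18\big),\qquad\phi_3=6a^2(|s|-1)-ax.$$

We work on the event $\big||z_s|-1\big|\le n^{-1/8}$, $|z_x|\le n^{-1/8}a$, whose complement has probability $o(1/n)$. Consider the half-plane of nonnegative multiples of $z_s$ and arbitrary $x$. There the three gradients are $(0,a)$, $(4a^2,0)$ and $(6a^2,-a)$.

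At the point $z-(4a^2,0)$ we have $a^{-2}(\phi_1,\phi_2,\phi_3)=(0,\frac18,0)+o(1)$. Thus $v_1(z)=(4a^2,0)$, with squared error $16/n$. Since $\operatorname{dom}J$ lies in the unit ball for large $n$, it follows that $R_1\le17/n$.

The flow starts with $u=(0,a)$, and along this part of its path

$$a^{-2}(\phi_1,\phi_2,\phi_3)=\big(-t,\ 4t-\tfrac{31}8,\ 7t-6\big)+o(1)\,t.$$

The third function reaches the first at $t=\frac34+o(1)$, while the second is still smaller. Continue with $u=(6a^2,-a)$. The three normalized functions then grow at the constant rates $(1,4,5)+o(1)$, so the third remains the largest forever. By uniqueness this path solves (5), and $\|u(t)\|^2\ge a^2=\sqrt n\,\sigma^2$ at all times. ∎

For white noise in dimension $n$ we always have $\Gamma_T\le\sigma\sqrt{nR_T}$. Theorems 2 and 4 therefore show that, for Gaussian white noise, the worst-case ratio of the best ISS risk to $\inf_TR_T+\sigma^2$ is exactly of order $\sqrt n$.

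## VII. Conclusion

Under the discrepancy principle, the worst-case price of Bregman iteration is governed by the slope of the firm shrinkage found in [5]. With doubling steps the slope is bounded. Under the assumptions of Corollary 1, the iteration then inherits every mean square guarantee of the discrepancy-tuned variational model, up to a constant factor and the stated noise terms, and it can do much better. With $k$ equal steps it can lose a factor of order $\log k$.

The constants in our proofs are large and have not been optimized, and we treat only quadratic data terms. The regularizers in Theorems 3 and 4 are specially constructed. We do not know whether these losses occur for two dimensional TV, or whether the logarithm in the second part of Theorem 2 is needed.

## Appendix: The Proofs of Lemma 2 and Theorem 1

Replacing $J$ by $J(g+\cdot)$ translates $u_k$ and $v_T$ and leaves $p_k$ and $r_k$ unchanged. We therefore take $g=0$ and $f=z$.

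### A. Proof of Lemma 2

(1) *A comparison segment.* By (1),

$$q_+=T(z-b_+)\in\partial J(b_+),\qquad q_-=-S(z+b_-)\in\partial J(b_-).$$

For $0\le t\le T$ put $\theta=(S+t)/(S+T)$ and

$$c(t)=\theta Tb_++(1-\theta)Sb_-,\qquad\ell(t)=\theta\Phi(q_+)+(1-\theta)\Phi(q_-).$$

Then $\theta q_++(1-\theta)q_-=tz-c(t)$. Both $c$ and $\ell$ are affine in $t$. Since $(1-\theta)S\le T$, we have $\|c(t)\|\le2T\rho$, and clearly $\|c'\|\le\rho$. From $q_+-q_-=(S+T)(z-c')$ and $b_-\in\partial\Phi(q_-)$,

$$\ell'\ge\langle b_-,z-c'\rangle\ge\langle z,b_-\rangle-\rho^2.\tag{16}$$

Consider only indices with $t_k\le T/2$, and define

$$w_k=\sum_{i\le k}\lambda_iu_i,\qquad x_k=w_k-c(t_k),\qquad G_k=\Phi(p_k)-\ell(t_k),$$

the last for $k\ge1$. Since $p_k=t_kz-w_k$,

$$p_k-q_+=-(T-t_k)z-w_k+Tb_+,\qquad p_k-q_-=(S+t_k)z-w_k+Sb_-.\tag{17}$$

Convexity gives

$$\langle b_\pm,p_k-q_\pm\rangle\le\Phi(p_k)-\Phi(q_\pm)\le\langle u_k,p_k-q_\pm\rangle.$$

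Average these inequalities with weights $\theta$ and $1-\theta$ at $t=t_k$. Note that $\theta(T-t_k)=(1-\theta)(S+t_k)\in[0,T]$. On the left we discard the nonnegative multiples of $\|b_\pm\|^2$ and use the hypotheses on $\rho$. The result is

$$-2T\rho^2-\rho\|w_k\|\le G_k\le-\langle u_k,x_k\rangle.\tag{18}$$

(2) *The iterates follow the segment.* Since $x_k-x_{k-1}=\lambda_k(u_k-c')$, (18) yields

$$\langle x_k-x_{k-1},x_k\rangle\le\lambda_k\big(\rho\|x_k\|-G_k\big)\le\lambda_k\big(4T\rho^2+2\rho\|x_k\|\big).\tag{19}$$

Thus either $\|x_k\|\le2T\rho$ or $\|x_k\|\le\|x_{k-1}\|+4\lambda_k\rho$. As $\|x_0\|\le2T\rho$, induction gives $\|x_k\|\le2T\rho+4t_k\rho$. Hence

$$\|x_k\|\le4T\rho,\qquad\|w_k\|\le6T\rho,\qquad G_k\ge-8T\rho^2.\tag{20}$$

Monotonicity, $\langle u_k-b_+,p_k-q_+\rangle\ge0$, together with (17) now gives

$$(T-t_k)\langle z,u_k-b_+\rangle\le7T\rho\,(\|u_k\|+\rho).$$

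This proves (12).

(3) *The residual.* Assume also that $t_k\ge T/6$.

(i) If $k=1$, then $\|u_1\|=\|w_1\|/t_1\le36\rho$. Monotonicity against $(b_-,q_-)$ gives

$$(S+t_1)\langle z,u_1-b_-\rangle\ge\langle u_1-b_-,t_1u_1-Sb_-\rangle\ge-C(S+t_1)\rho^2.$$

Expanding $\|z-u_1\|^2$ proves the first inequality of (13).

(ii) If $k\ge2$, we use a time-weighted sum, as in the analysis of the proximal point method [24]. Summing the first inequality of (19), and using (20), gives

$$\sum_{i\le k}\lambda_iG_i\le\tfrac12\|x_0\|^2+4Tt_k\rho^2\le4T^2\rho^2.$$

Put $X=\|r_k\|^2-\|z\|^2+2\ell'$. For $2\le i\le k$ we have

$$2\langle u_i,r_i\rangle=\|z\|^2-\|r_i\|^2-\|u_i\|^2\le\|z\|^2-\|r_k\|^2,$$

so (4) implies $G_i-G_{i-1}\le-\lambda_iX/2$. Summation by parts gives

$$-4T^2\rho^2\le t_kG_k=\sum_{i\le k}\lambda_iG_i+\sum_{i=2}^kt_{i-1}(G_i-G_{i-1})\le4T^2\rho^2-\frac X2\sum_{i=2}^kt_{i-1}\lambda_i.$$

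By (3),

$$2\sum_{i=2}^kt_{i-1}\lambda_i=t_k^2-\sum_{i\le k}\lambda_i^2\ge t_kt_{k-1}\ge T^2/108.$$

Hence $X\le C\rho^2$, and (16) gives the first inequality of (13).

(4) *The error.* Combining that inequality with (12),

$$\|u_k\|^2=\|r_k\|^2-\|z\|^2+2\langle z,u_k\rangle\le2\langle z,b_+-b_-\rangle+28\rho\|u_k\|+C\rho^2.$$

Therefore $\|u_k\|\le C\rho$. ∎

### B. Proof of Theorem 1

Take any $\rho>0$ with $\rho^2>\max\{Q(z),Q(-z),\Delta\}$. Choose $T$ and $S$ so that $\|b_\pm\|^2\le\rho^2$ and $|\langle z,b_\pm\rangle|\le\rho^2$. Lemma 2 applies, and it suffices to show $\|\hat u\|^2\le C(1+\log L)\rho^2$.

(1) Let $\bar k=1$. By (7), $\|\hat u-b_+\|^2\le|\delta^2-\|z-b_+\|^2|\le4\rho^2$.

(2) Let $\bar k\ge2$ and $t_{\bar k}\le T/2$. Every $u$ with $\|z-u\|\le\delta$ satisfies

$$\|u\|^2\le2\langle z,u\rangle+\rho^2.\tag{21}$$

By (12), $\langle z,u_k\rangle\le14\rho\|u_k\|+15\rho^2$ for $k=\bar k-1$ and $k=\bar k$. With (21) this gives $\|u_{\bar k}\|\le C\rho$.

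Write $\hat u=(1-a)u_{\bar k-1}+au_{\bar k}$. Then $(1-a)\|u_{\bar k-1}\|\le\|\hat u\|+C\rho$. Averaging the two bounds on $\langle z,u_k\rangle$ gives $\langle z,\hat u\rangle\le14\rho\|\hat u\|+C\rho^2$. A second use of (21) yields $\|\hat u\|\le C\rho$.

(3) Let $\bar k\ge2$ and $t_{\bar k}>T/2$. We first find an index $1\le j<\bar k$ with

$$\|u_j\|\le C\rho,\qquad\|r_j\|^2\le\delta^2+C\rho^2.\tag{22}$$

(i) If $t_1\le T/2$, take the last $j$ with $t_j\le T/2$. Then $t_j>T/6$ by (3), and (13) gives (22).

(ii) If $t_1>T/2$, put $v=v_{T/2}(z)$. This is the first iterate of a run with first step $T/2$, so (13) gives $\|v\|\le C\rho$ and $\|z-v\|^2\le\delta^2+C\rho^2$. Since $u_1=v_{t_1}(z)$ and $\|r_1\|>\delta$, (6) shows that $\|r_1\|\le\|z-v\|$ and $\|u_1-v\|\le C\rho$. Thus (22) holds with $j=1$.

Because $\|r_{\bar k-1}\|>\delta$, Lemma 1 and (22) give

$$\|u_{\bar k-1}-u_j\|^2\le C(1+\log L)\rho^2.$$

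It remains to control the interpolation. Put $d=u_{\bar k}-u_{\bar k-1}$ and $\hat u=u_{\bar k-1}+ad$, with $0\le a\le1$. By (8), $\langle d,r_{\bar k}\rangle\ge0$. Since $z-\hat u=r_{\bar k}+(1-a)d$, we also have $\langle ad,z-\hat u\rangle\ge0$. Expanding $r_{\bar k-1}=(z-\hat u)+ad$ gives

$$\|\hat u-u_{\bar k-1}\|^2\le\|r_{\bar k-1}\|^2-\delta^2\le\|r_j\|^2-\delta^2\le C\rho^2.$$

The triangle inequality completes the proof of (11). The second assertion of the theorem follows from (10), applied to $z$ and to $-z$. ∎
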